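# Spurious Local Minima of Unbalanced Monge Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang & Uhler (2019) compute unbalanced optimal transport (OT) by training a stochastic transport map and a scaling factor. This replaces a convex problem over transport plans by a non-convex one. We determine exactly when the non-convexity creates spurious local minima. For any continuous cost on compact metric spaces, we give a necessary and sufficient condition that involves only the cost and the support of the target. When it holds, descent by uniformly small steps converges to the optimal value from every initialization of finite cost. For smooth twisted costs, the condition is the weak Ma–Trudinger–Wang condition together with $c$-convexity of the target support. In particular, the squared Euclidean cost is free of spurious minima precisely when the target support is convex. The other powers $q\ge1$ of the distance and the Hellinger–Kantorovich cost have spurious minima even on a disc.

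## 1 Introduction

We study the optimization landscape of unbalanced optimal transport: if no small change of a transport map and scaling factor lowers their cost, must they be optimal? These two functions are often read as a model of how a population moves and grows. A spurious local minimum then gives a model that is self-consistent but wrong.

Optimal entropy-transport (Liero et al., 2018) is a convex problem over transport plans. To handle continuous measures, Yang & Uhler (2019) describe the plan by a stochastic map $T(x,z)$ and a scaling factor $\xi(x)$, and train both against an adversary. They point out that this problem is non-convex and comes with no guarantee of global optimality. Later work on such pairs covers existence (Savaré & Sodini, 2024), regularity (Gallouët et al., 2021) and estimation (Ponnoprat et al., 2026), in each case for the global minimizer.

A separate line of work asks when classical optimal maps are continuous. The answer is governed by a convexity condition on the target and a curvature condition on the cost, known as the Ma–Trudinger–Wang (MTW) condition (Ma et al., 2005; Loeper, 2009; Figalli et al., 2013). We show that the same two conditions decide whether local search can fail.

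**Contributions.**

- We characterize the continuous costs for which the relaxed Monge objective has no spurious local minima. For these costs, approximate local minimizers are also approximately optimal (Theorem 3.3). No regularity of the maps or measures is assumed.
- For smooth costs, we identify the criterion with weak MTW and $c$-convexity (Theorem 3.5). If either fails, spurious minima occur for every target with the given support (Proposition 3.4).
- We apply the criterion to the usual costs. We also show that a scaling factor which can vanish creates spurious minima of its own, and that a training heuristic of Yang & Uhler removes them (Section 4).

The same arguments cover the classical balanced problem (Proposition D.1 in the Appendix).

## 2 Preliminaries

**Notation.** Let $\mathcal X,\mathcal Y$ be compact metric spaces, with metric $d$ on $\mathcal Y$. Let $c:\mathcal X\times\mathcal Y\to[0,\infty)$ be continuous. The transport cost is $c_1=\tau c$ for a weight $\tau>0$. The noise space $(\mathcal Z,\lambda)$ is an atomless standard Borel probability space, for example a Gaussian one.

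A *source* is a nonzero finite measure $\mu$ on $\mathcal X$. A *target* is a finite measure $\nu$ whose support is $\mathcal Y$. Our maps therefore take values in the support of the target. With the Kullback–Leibler (KL) penalty, finiteness of the objective forces this anyway.

An *entropy* is a continuous, strictly convex $\psi:[0,\infty)\to[0,\infty)$ that is $C^1$ on $(0,\infty)$, with $\psi(1)=0$ and $\psi(2s)\le C(1+\psi(s))$. It is *steep* if $\psi'(0+)=-\infty$. The KL, Hellinger and Jensen–Shannon entropies are steep, and the Pearson entropy $(s-1)^2$ is not. Put $\psi'_\infty=\lim_{s\to\infty}\psi(s)/s$ and $\psi^*(t)=\sup_{s\ge0}(st-\psi(s))$. For the Lebesgue decomposition $\rho=r\nu+\rho^\perp$, put
$$D_\psi(\rho|\nu)=\int\psi(r)\,d\nu+\psi'_\infty\,\rho^\perp(\mathcal Y).$$

**Unbalanced Monge OT.** Fix two entropies $c_2,\psi$, both steep unless stated otherwise. A measurable $T:\mathcal X\times\mathcal Z\to\mathcal Y$ and a nonnegative $\xi\in L^1(\mu)$ define the plan $\gamma=(x,T)_\#(\xi\mu\times\lambda)$. The objective of Yang & Uhler (2019) is
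$$F(T,\xi)=E(\gamma)+\int c_2(\xi)\,d\mu,\qquad E(\gamma)=\int c_1\,d\gamma+D_\psi(\pi^{\mathcal Y}_\#\gamma\,|\,\nu),\tag{1}$$
and its infimum is denoted by $L_\psi(\mu,\nu)$.

For a continuous adversary $f\le\psi'_\infty$, let $w_{T,f}(x)=\int[c_1(x,T(x,z))+f(T(x,z))]\,d\lambda(z)$. The Fenchel–Young inequality gives
$$F(T,\xi)\ \ge\ \ell(T,\xi,f):=\int[\xi\,w_{T,f}+c_2(\xi)]\,d\mu-\int\psi^*(f)\,d\nu.\tag{2}$$
Write $\pi^{\mathcal Y}_\#\gamma=r\nu+\rho^\perp$. When $F$ is finite, equality holds exactly if $f=\psi'(r)$ $\nu$-a.e. and $f=\psi'_\infty$ $\rho^\perp$-a.e.

**Local minima.** A pair $(T',\xi')$ is an *$\epsilon$-step* from $(T,\xi)$ if, almost everywhere,
$$d(T,T')\le\epsilon\quad\text{and}\quad|\xi'-\xi|\le\epsilon(1+\xi).$$
For networks with bounded inputs, a small change of weights is such a step. An $L^p$ neighborhood with $p<\infty$ would instead let a little mass jump arbitrarily far.

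When $F(T,\xi)<\infty$, let $\Delta_\epsilon(T,\xi)$ be the supremum of $F(T,\xi)-F(T',\xi')$ over all $\epsilon$-steps. The pair is a *local minimizer* if $\Delta_\epsilon=0$ for some $\epsilon>0$. It is *spurious* if also $F(T,\xi)>L_\psi(\mu,\nu)$.

A triple $(T,\xi,f)$ with $F(T,\xi)<\infty$ is an *$\epsilon$-equilibrium* if equality holds in (2) and, almost everywhere:

- $\xi(x)$ minimizes $s\mapsto s\,w_{T,f}(x)+c_2(s)$ over $s\ge0$;
- $T(x,z)$ minimizes $c_1(x,\cdot)+f$ over the closed $\epsilon$-ball centered at $T(x,z)$.

Every $\epsilon$-equilibrium gives a local minimizer. Indeed, for any $\epsilon$-step,
$$F(T',\xi')\ge\ell(T',\xi',f)\ge\ell(T,\xi',f)\ge\ell(T,\xi,f)=F(T,\xi).$$

**Potentials and cells.** A *mountain* is a function $a-c(x,\cdot)$ on $\mathcal Y$, with $a\in\mathbb R$ and $x\in\mathcal X$. A *potential*, or $c$-convex function, is a real-valued supremum of mountains. With $u_g(x)=\min_y[c(x,y)+g(y)]$, a continuous $g$ is a potential if and only if
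$$g(y)=\max_{x}\,[u_g(x)-c(x,y)]\quad\text{for all }y.\tag{3}$$
Hence uniform limits of potentials are potentials, and every potential is a uniform limit of finite maxima of mountains.

A *cell* of $x$ is a set $\{c(x,\cdot)+g\le a\}$ with $g$ a potential. Examples are $\mathcal Y$ itself and the Laguerre cells of semi-discrete OT. The intersection of two cells of $x$ is again a cell of $x$.

## 3 The Landscape of Unbalanced Monge OT

In this section we state the main results. The proofs are in the Appendix. We begin with the simplest way in which local search can fail.

**Example 3.1.** Let $\mathcal Y\subset\mathbb R^2$ be shaped like the letter U and let $c=|x-y|^2$. Let the source consist of two points, one directly above the other. An optimal plan lets the upper point supply the part of $\mathcal Y$ above a horizontal line. Suppose instead that it supplies only the tip of the left arm. Its samples would do better at the right tip, but to get there they must first move down, which raises the cost. For suitable source masses this configuration is a spurious local minimizer.

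**The criterion.** Call $c$ *single-well* if, for every $x\in\mathcal X$ and every potential $g$:

- every local minimizer of $c(x,\cdot)+g$ on $\mathcal Y$ is a global minimizer;
- the set of minimizers is connected.

All cells of a single-well cost are connected. Otherwise a cell would split into two disjoint compact pieces, and each piece would contain a local, hence global, minimizer. In particular $\mathcal Y$ is connected.

The criterion only tests adversaries that are potentials. At a local minimizer of (1), the adversary is a priori a potential only locally. The following lemma closes this gap.

**Lemma 3.2.** *Let $c$ be single-well. If $f:\mathcal Y\to\mathbb R$ agrees with some potential in a neighborhood of each point, then $f$ is a potential.*

**Theorem 3.3.** *The following are equivalent.*

1. *The cost $c$ is single-well.*
2. *For all $\tau,\mu,\nu$, the objective (1) has no spurious local minimizer.*
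3. *For all $\tau,\mu,\nu$ and $\epsilon>0$, every sequence with $\sup_kF(T_k,\xi_k)<\infty$ and $\Delta_\epsilon(T_k,\xi_k)\to0$ satisfies $F(T_k,\xi_k)\to L_\psi(\mu,\nu)$.*

The entropies do not appear in the criterion. Statement 3 also gives global convergence. Consider any method that starts from a finite value and lowers $F$ at each iteration by at least a fixed fraction of $\Delta_\epsilon$. Since $F\ge0$, the gains are summable, so the values converge to $L_\psi(\mu,\nu)$.

When the criterion fails because of a disconnected cell, the failure is not limited to special data.

**Proposition 3.4.** *Suppose that some cell is disconnected, and let $\nu$ be any target.*

*(a) For every sufficiently small $\tau$, some finitely supported source has a spurious local minimizer.*

*(b) Suppose also that $\mathcal Y$ is connected and that $c_2',\psi'$ map $(0,\infty)$ onto $\mathbb R$, as for KL. Then for every $\tau$, the sources with a spurious local minimizer include a nonempty weakly open set.*

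On a Euclidean domain, the open set in (b) contains smooth positive densities.

**Smooth costs.** We use the usual setting of regularity theory.

> **(R)** The sets $\mathcal X,\mathcal Y\subset\mathbb R^n$ are the closures of their interiors, and $c$ is $C^4$ near $\mathcal X\times\mathcal Y$. The maps $y\mapsto p_x(y):=-\nabla_xc(x,y)$ and $x\mapsto-\nabla_yc(x,y)$ are injective with invertible derivatives. The second map has convex image for every $y$.

Let $y_x$ be the inverse of $p_x$. The set $\mathcal Y$ is *$c$-convex* if $p_x(\mathcal Y)$ is convex for every $x$. The *weak MTW condition* says that for all $x\in\mathcal X$ and $v\in\mathbb R^n$, the function
$$p\mapsto D^2_{xx}c(x,y_x(p))(v,v)\tag{4}$$
is concave on every segment in $p_x(\mathcal Y)$ orthogonal to $v$.

**Theorem 3.5.** *Under (R), the following are equivalent.*

1. *The statements of Theorem 3.3 hold.*
2. *Every cell is connected.*
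3. *The set $\mathcal Y$ is $c$-convex and $c$ satisfies the weak MTW condition.*

For smooth costs there is thus a dichotomy. Either local descent succeeds for all sources and targets, or Proposition 3.4 applies to every target.

**Relation to other results.** Loeper (2009) discovered the link between MTW and connectedness of contact sets. Theorem 3.5 rests on his maximum principle, and Lemma C.1 is a version of his converse argument. For smooth MTW costs, local-to-global criteria for $c$-convexity appear in Trudinger & Wang (2009) and Villani (2009, Chapter 12); see also Kim & McCann (2010). Lemma 3.2 obtains such a criterion from a topological hypothesis alone, in the spirit of the Tietze–Nakajima theorem on locally convex sets.

On the optimization side, Kitagawa et al. (2019) use Loeper's condition to analyze Newton's method for the concave semi-discrete dual. Descent over balanced maps goes back to Angenent et al. (2003), and Nguyen & Nguyen (2020) prove convergence of that flow near the optimum for the quadratic cost. To our knowledge, no necessary and sufficient condition for the absence of spurious local minima was known, in either the balanced or the unbalanced case.

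Our results concern the objective over all measurable pairs $(T,\xi)$. They give no rate, and they do not establish convergence of alternating stochastic updates for a finite network.

## 4 Common Costs and Entropies

**Squared Euclidean distance.** Let $c=|x-y|^2$, let $\mathcal X\subset\mathbb R^n$ have nonempty interior, and let $\mathcal Y\subset\mathbb R^n$ be any compact set. Each $c(x,\cdot)+g$ is a supremum of affine functions, so $c$ is single-well if $\mathcal Y$ is convex. If $\mathcal Y$ is not convex, Lemma C.1 yields a disconnected cell. Spurious minima are therefore absent exactly when the target support is convex. Adding to $\nu$ any positive multiple of the uniform measure on its convex hull removes all of them.

**Other powers.** Let $\mathcal X=\mathcal Y$ be a convex body in dimension $n\ge2$, and let $c=|x-y|^q/q$ with $q>1$, $q\ne2$. For $|v|=1$, the function (4) equals
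$$|p|^{\alpha-2}\big(|p|^2+(q-2)(p\cdot v)^2\big),\qquad\alpha=\frac{q-2}{q-1}.$$
On a full line through $v$ orthogonal to $v$, it is positive and nonconstant, so it is not concave. By homogeneity, concavity fails on segments arbitrarily close to $0$. Lemma C.1 gives a disconnected cell.

**Euclidean distance.** The experiments of Yang & Uhler use $c=|x-y|$. Suppose that $\mathcal Y\subset\mathcal X$ has more than one point. Fix $x_0\in\mathcal Y$ and a small $r>0$, and put $f(y)=-(|y-x_0|-r)_+$.

Since $f$ is 1-Lipschitz, each $y$ minimizes $c(y,\cdot)+f$. Moreover, $c(x_0,\cdot)+f=\min(|\cdot-x_0|,r)$. Apply Lemma B.2 with $\epsilon=r$, taking $S(y)=x_0$ when $|y-x_0|>2r$ and $S(y)=y$ otherwise. This gives spurious minima for every target, even on an interval.

**Hellinger–Kantorovich cost.** Let $c=-\log\cos^2|x-y|$ on a convex body of diameter less than $\pi/2$, with $n\ge2$. For a unit vector $v$ and $p\perp v$, the function (4) is
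$$\frac{|p|}{\arctan(|p|/2)}=2+\frac{|p|^2}{6}+O(|p|^4).$$
So weak MTW fails, as Gallouët et al. (2021) showed. By Lemma C.1 and Proposition 3.4(b), the objective with KL entropies has spurious minima for an open set of sources. With the same domain and entropies, the quadratic cost has none.

**Closed manifolds.** Let $\mathcal X=\mathcal Y$ be a closed connected Riemannian manifold and $c=d^2/2$. Suppose that, whenever $v$ is a subgradient of a potential $g$ at $y$, the point $y$ minimizes $c(\exp_yv,\cdot)+g$. This holds on round spheres (Loeper, 2011). A recent preprint (OpenAI, 2026) derives it from weak MTW in dimension at least two.

Under this assumption $c$ is single-well, despite the cut locus. If $y$ locally minimizes $c(x,\cdot)+g$, then a minimizing velocity from $y$ to $x$ is a subgradient of $g$, so the minimum is global. Applying the assumption to the potential $-u_g$ shows that the set of minimizers is $\exp_x(\partial(-u_g)(x))$. This is a continuous image of a convex set, hence connected.

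**Vanishing scaling factors.** Steepness of $c_2$ cannot be dropped from Theorem 3.3. Take $c_2(s)=(s-1)^2$, the KL entropy for $\psi$, and $c_1=\tau(x-y)^2$ on $[0,1]^2$ with $\tau>2$. Put
$$f(y)=-\tau y^2,\qquad\rho=e^f\nu,\qquad\mu=\rho(\mathcal Y)\,\delta_0+\delta_1.$$
Let $\xi(0)=1$ and $T(0,\cdot)\sim\rho/\rho(\mathcal Y)$. Let $\xi(1)=0$ and $T(1,\cdot)\equiv0$.

Here $c_1(0,\cdot)+f=0$, while $c_1(1,y)+f(y)=\tau(1-2y)\ge2$ near $y=0$. By (2), the pair is a local minimizer. It is spurious: we can change $T(1,\cdot)$ to sample from $\nu$ conditioned on $[1/2,1]$ at no cost, and then the derivative of $F$ in $\xi(1)$ is at most $-2$.

The second point is stuck because it carries no mass. To speed up training, Yang & Uhler (2019, Appendix C) suggest dropping the weight $\xi$ from the update of $T$. That rule makes massless samples seek local minima of $c_1(x,\cdot)+f$ as well, which is what our definition of $\epsilon$-equilibrium requires. It removes this obstruction.

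**Proposition 4.1.** *Let $c$ be single-well and $\psi$ steep. For any entropy $c_2$, steep or not, every $\epsilon$-equilibrium gives a global minimizer.*

# Appendix

## A From Local to Global Potentials

*Proof of Lemma 3.2.* The function $f$ is continuous. Fix $\eta>0$. It suffices to find a potential $G$ with $f<G\le f+\eta$.

**Step 1: a finite approximation.** Fix $y\in\mathcal Y$. By (3), some mountain $m$ satisfies $m(y)=f(y)$ and $m\le f$ near $y$. Let $O$ be the interior of $\{m\le f\}$, and let $K=O\cap\{m=f\}$, so that $y\in K$.

We claim that $K$ is closed. Let $y'\in\overline K$, and let $B\ni y'$ be an open set on which $f$ equals a potential $g$. The set $B$ contains a point of $K$, where $g-m$ has a local minimum equal to $0$. As $c$ is single-well, $g\ge m$ everywhere. Thus $B\subset O$ and $y'\in K$.

We can therefore choose an open $U$ with $K\subset U\subset\overline U\subset O$. Then $m<f$ on the compact set $\partial U$. After raising $m$ by a small constant,
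$$m(y)>f(y),\qquad m\le f+\eta\ \text{ on }U,\qquad m<f\ \text{ on }\partial U.$$
By compactness, there are finitely many such pairs $(m_i,U_i)$, $1\le i\le N$, for which the sets $U_i\cap\{m_i>f\}$ cover $\mathcal Y$. Define
$$G(y)=\max\{m_i(y):y\in U_i\}.$$
Then $f<G\le f+\eta$. Also $G$ is continuous, since it is the maximum over $i$ of the continuous functions equal to $\max(m_i,f)$ on $U_i$ and to $f$ elsewhere. Since $m_i<G$ on $\partial U_i$, the sets $A_i=U_i\cap\{m_i=G\}$ are compact. They cover $\mathcal Y$.

**Step 2: lowering a mountain through $G$.** Fix any mountain $m_0$ and put $G_s=\max(G,m_0+s)$. Call $i$ *exposed* at level $s$ if $A_i\ne\emptyset$ and $s\le\max_{A_i}(G-m_0)$. We claim that $G_s$ is a potential if and only if
$$m_i<G_s\ \text{ on }\mathcal Y\setminus U_i\quad\text{for every exposed }i.\tag{5}$$

If (5) holds, every exposed $m_i$ lies below $G_s$ everywhere. At any point where $G\ge m_0+s$, some exposed $m_i$ equals $G$. So $G_s$ is the maximum of $m_0+s$ and the exposed mountains.

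Conversely, let $G_s$ be a potential and let $i$ be exposed. Then $\{G_s\le m_i\}$ is a cell, so it is connected. It meets $U_i$ and misses $\partial U_i$. Hence it lies in $U_i$, which is (5).

The set of $s$ for which $G_s$ is a potential is closed and contains all large $s$. If it contains $s$, it contains all slightly smaller numbers: the exposed indices stay the same, and (5) consists of strict inequalities on compact sets. The set is therefore $\mathbb R$. For sufficiently negative $s$ we have $G_s=G$. ∎

## B Supplement to Theorem 3.3

### B.1 Perturbations of a plan

We use the following standard fact (Kallenberg, 2002, Lemma 3.22). For every Markov kernel $P_x$ into $\mathcal Y$, there is a measurable $R$ such that $R(x,U)\sim P_x$ when $U$ is uniform on $[0,1]$.

**Lemma B.1.** *Let $P_x$ be the law of $T(x,\cdot)$. Let $K(x,y,\cdot)$ be a Markov kernel supported within distance $\epsilon'<\epsilon$ of $y$. Then there is a map $T'$ with $d(T,T')\le\epsilon$ a.e. such that $T'(x,\cdot)$ has law $\int K(x,y,\cdot)\,dP_x(y)$.*

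*Proof.* We may take $\mathcal Z=[0,1]$ with Lebesgue measure. Partition $\mathcal Y$ into finitely many Borel sets $Y_j$ of diameter at most $\epsilon-\epsilon'$. Let $Z_{x,j}=\{z:T(x,z)\in Y_j\}$. When this set has positive measure,
$$U(x,z)=\lambda(Z_{x,j}\cap[0,z])/\lambda(Z_{x,j})$$
is uniform conditionally on $Z_{x,j}$. Let $R_j$ represent the kernel $P_x(Y_j)^{-1}\int_{Y_j}K(x,y,\cdot)\,dP_x(y)$. Set $T'(x,z)=R_j(x,U(x,z))$ on $Z_{x,j}$. ∎

**Smoothing.** Let $\omega$ be a continuous modulus of continuity of $c_1$ in $y$, uniform in $x$. Let $(\chi_j)$ be a finite continuous partition of unity on $\mathcal Y$, with nonempty supports of diameter at most $\delta$. Let $S_\delta\gamma$ be the plan obtained by moving the second coordinate with the kernel
$$K_\delta(y,\cdot)=\sum_j\chi_j(y)\,\frac{\chi_j\nu}{\int\chi_j\,d\nu}.$$
This kernel has range at most $\delta$ and preserves $\nu$. By the data processing inequality,
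$$E(S_\delta\gamma)\le E(\gamma)+\omega(\delta)\,\gamma(\mathcal X\times\mathcal Y).\tag{6}$$
The map $S_\delta$ is weakly continuous. So is $E\circ S_\delta$, because weak convergence of plans gives uniform convergence of the smoothed marginal densities. The functional $E$ itself is weakly lower semicontinuous (Liero et al., 2018, Corollary 2.9).

**First variation.** Suppose that $\rho=r\nu+\rho^\perp$ has finite divergence. Let $f_0=\psi'(r)$, redefined as $\psi'_\infty$ on a $\nu$-null set carrying $\rho^\perp$ if $\rho^\perp\neq0$. Since $|r\psi'(r)|\le\psi(0)+\psi(2r)$, we have $f_0\in L^1(\rho)$ and $(f_0)_+\in L^1(\nu)$. For measurable $0\le b\le1$ and bounded $s\ge0$, monotone convergence of difference quotients gives
$$\frac{d}{dt}\Big|_{0+}D_\psi\big((1-tb)\rho+ts\nu\,\big|\,\nu\big)=\int f_0\,s\,d\nu-\int f_0\,b\,d\rho\ \in[-\infty,\infty).\tag{7}$$

### B.2 Single-well costs

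*Proof of Theorem 3.3, $1\Rightarrow3$.* Rescaling $c$ preserves the criterion, so we take $\tau=1$. Let $\gamma_k$ be the plan of $(T_k,\xi_k)$ and write $C(\xi)=\int c_2(\xi)\,d\mu$. Since $c_2$ grows at least linearly, the masses of the $\gamma_k$ are bounded. Pass to a subsequence along which $F(T_k,\xi_k)$ tends to its upper limit and $\gamma_k\to\gamma$ weakly. Let $\rho=r\nu+\rho^\perp$ be the second marginal of $\gamma$, and define $f_0$ as above.

**Step 1: moving mass.** Let $B\subset\mathcal Y$ be open with diameter at most $\epsilon/2$. Let $\theta:\mathcal X\times\mathcal Y\to[0,1]$ be continuous and vanish outside $\mathcal X\times B$. Let $\nu_A$ be $\nu$ conditioned on a set $A\subset B$ of positive measure. For $t\in[0,1]$, put
$$\gamma^t=(1-t\theta)\gamma+t\,\pi^{\mathcal X}_\#(\theta\gamma)\otimes\nu_A,$$
and define $\gamma_k^t$ in the same way.

For $\delta<\epsilon/2$, Lemma B.1 realizes $S_\delta\gamma_k^t$ by an $\epsilon$-step that leaves $\xi_k$ unchanged. Hence $E(\gamma_k)\le E(S_\delta\gamma_k^t)+o(1)$. Letting $k\to\infty$ and then $\delta\to0$, and using (6), we get
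$$E(\gamma)\le\liminf_kE(\gamma_k)\le\limsup_kE(\gamma_k)\le E(\gamma^t).$$
The case $t=0$ shows that $E(\gamma_k)\to E(\gamma)$. Differentiating at $t=0$ with (7) gives
$$\iint\theta(x,y)\,\big[c(x,y')+f_0(y')-c(x,y)-f_0(y)\big]\,d\nu_A(y')\,d\gamma(x,y)\ge0.$$
If $\rho(B)>0$, this forces $f_0\in L^1(\nu|_B)$. By steepness, $r>0$ $\nu$-a.e. on $B$. Since $\theta$ and $A$ are arbitrary,
$$c(x,y)+f_0(y)\le c(x,y')+f_0(y')\quad\text{for }\gamma\otimes\nu\text{-a.e. }(x,y,y')\text{ with }y,y'\in B.\tag{8}$$

**Step 2: rescaling mass.** Let $M\ge1$ and $0\le\zeta_k\le M+\xi_k$, with $C(\zeta_k)<\infty$. Let $\sigma_k$ be the plan of $(T_k,\zeta_k)$, and consider any subsequence along which $\sigma_k\to\sigma$.

For $0<t\le\min(1,\epsilon/M)$ and $\delta+\delta'<\epsilon$, the plan $S_\delta((1-t)\gamma_k+tS_{\delta'}\sigma_k)$ is realized by an $\epsilon$-step. Its scaling factor is $\xi'=(1-t)\xi_k+t\zeta_k$. Its samples are moved by $K_{\delta'}$ with probability $t\zeta_k/\xi'$, and then by $K_\delta$. Using convexity of $C$ and taking limits as in Step 1, we obtain
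$$\limsup_k\,[C(\xi_k)-C(\zeta_k)]\le\frac{E((1-t)\gamma+tS_{\delta'}\sigma)-E(\gamma)}{t}.\tag{9}$$
It follows that $\gamma\ne0$. Otherwise take $\zeta_k=1$. The left side is then nonnegative, while by (7) and steepness the right side tends to $-\infty$ as $t\to0$.

**Step 3: the adversary.** By Step 1, the support of $\rho$ is open. It is nonempty and $\mathcal Y$ is connected, so it equals $\mathcal Y$. Hence $r>0$ $\nu$-a.e., and $\nu\ll\rho$. Now (8) gives
$$|f_0(y)-f_0(y')|\le\omega(d(y,y'))\quad\nu\otimes\nu\text{-a.e. on }B\times B.$$
The $\nu$-averages of $f_0$ over shrinking balls therefore converge to a continuous $f\le\psi'_\infty$, with $f=f_0$ $\nu$-a.e. Letting $y'\to y$ in (8) shows that $f\ge\psi'_\infty$ $\rho^\perp$-a.e. Thus $f=f_0$ also $\rho$-a.e., and
$$E(\gamma)=\int(c+f)\,d\gamma-\int\psi^*(f)\,d\nu.\tag{10}$$

By continuity, (8) holds with $f$ for all $(x,y)\in\operatorname{supp}\gamma$ with $y\in B$ and all $y'\in B$. Since $\mathcal X$ is compact and $\rho$ has full support, every $y$ occurs in some pair $(x,y)\in\operatorname{supp}\gamma$. So on $B$, the function $f$ is the supremum of the mountains $c(x,y)+f(y)-c(x,\cdot)$ over such pairs with $y\in B$.

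Lemma 3.2 shows that $f$ is a potential. The single-well property then gives
$$c(x,y)+f(y)=u_f(x)\quad\text{on }\operatorname{supp}\gamma.\tag{11}$$

**Step 4: conclusion.** Write $w_k=w_{T_k,f}$, so that $w_k\ge u_f$. By (10) and (11),
$$F(T_k,\xi_k)=\ell(T_k,\xi_k,f)+o(1),\qquad\int(w_k-u_f)\,\xi_k\,d\mu\to0.$$
In (9), let $t\to0$ and then $\delta'\to0$. The right side tends to $\int(c+f)\,d(\sigma-\gamma)$, so
$$\limsup_k\,[\ell(T_k,\xi_k,f)-\ell(T_k,\zeta_k,f)]\le0.\tag{12}$$
This holds for the whole sequence, since every subsequence of $(\sigma_k)$ has a convergent subsequence.

Let $W=\max|c+f|$. As $c_2$ is steep, there is $s_0\in(0,1)$ with $c_2'(s_0)\le-W-1$. For $\zeta_k=\max(\xi_k,s_0)$, the bracket in (12) is at least $\int(s_0-\xi_k)_+\,d\mu$. This integral therefore tends to $0$, and
$$s_0\int(w_k-u_f)\,d\mu\le\int(w_k-u_f)\,\xi_k\,d\mu+2W\int(s_0-\xi_k)_+\,d\mu\to0.$$
Now take $\zeta_k=\zeta$ fixed and bounded in (12). We get
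$$\lim_kF(T_k,\xi_k)\le\int[\zeta u_f+c_2(\zeta)]\,d\mu-\int\psi^*(f)\,d\nu.\tag{13}$$
Given any pair $(T',\xi')$, put $\zeta=\min(\xi',M)$ and let $M\to\infty$. The limit of the right side is at most $\ell(T',\xi',f)\le F(T',\xi')$. ∎

The implication $3\Rightarrow2$ follows by taking a constant sequence.

**Global minimizers.** For any continuous cost, the argument above applies to a global minimizer, viewed as a constant sequence, with $B=\mathcal Y$. In that case (8) gives (11) directly, and neither connectedness nor the single-well property is needed. So a global minimizer has an adversary $f$, with modulus $\omega$, that satisfies (10) and (11). By (13), its $\xi(x)$ minimizes $s\,u_f(x)+c_2(s)$ for a.e. $x$.

*Proof of Proposition 4.1.* Take $\tau=1$. Equality in (2) with a continuous $f$ forces $r>0$ $\nu$-a.e., so the second marginal has full support. As in Step 3, $f$ is locally a potential, and hence a potential. The single-well property gives $w_{T,f}=u_f$ $\mu$-a.e., including where $\xi=0$. Thus $F(T',\xi')\ge\ell(T,\xi',f)\ge F(T,\xi)$ for all $(T',\xi')$. ∎

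### B.3 Construction of spurious minimizers

**Lemma B.2.** *Let $\nu$ be a target, $f\in C(\mathcal Y)$, $\epsilon>0$, and $S:\mathcal Y\to\mathcal X$ a Borel map. Suppose that each $y$ minimizes $c(S(y),\cdot)+f$ on its closed $\epsilon$-ball. Suppose also that this minimum is not global for a set of $y$ of positive $\nu$-measure. Then for all small $\tau$, some source equivalent to $S_\#\nu$ has a spurious local minimizer. If $c_2',\psi'$ map onto $\mathbb R$, this holds for all $\tau$.*

*Proof.* Let $r=(\psi')^{-1}(\tau f)$ and $\gamma=(S,\mathrm{id})_\#(r\nu)$. Disintegrate $\gamma=\alpha(dx)P_x(dy)$, and choose $T$ with $T(x,\cdot)\sim P_x$. Put
$$\xi=(c_2')^{-1}(-w_{T,\tau f}),\qquad\mu=\alpha/\xi.$$
The ranges of $\psi'$ and $c_2'$ contain a neighborhood of $0$. So for the stated $\tau$, both $r$ and $\xi$ are well defined and bounded away from $0$ and $\infty$.

By construction, $(T,\xi,\tau f)$ is an $\epsilon$-equilibrium. A global minimizer would satisfy (8) with $B=\mathcal Y$, cost $\tau c$ and $f_0=\tau f$. This contradicts the hypothesis on $S$. ∎

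*Proof of Proposition 3.4(a).* Let $h=c(x_0,\cdot)+g$ have a disconnected sublevel set $\{h\le a\}$. Cover it by two open sets $U_1,U_2$ with disjoint closures, each of which meets it. After increasing $a$ slightly,
$$h>a\ \text{ outside }U_1\cup U_2,\qquad\inf_{U_1}h<a,\qquad\inf_{U_2}h<a.\tag{14}$$
These conditions are stable under uniform approximation. We may therefore assume that $g=\max_{1\le i\le N}(a_i-c(x_i,\cdot))$.

Let $f=\max(g,a-c(x_0,\cdot))$ on $U_1$, and $f=g$ elsewhere. By (14), $f$ is continuous and $D=U_1\cap\{h\le a\}$ is compact with nonempty interior. Put $S=x_0$ on $D$. Elsewhere put $S(y)=x_i$, where $i$ is the first index attaining $g(y)$.

For $y\notin D$ we have $f(y)=g(y)$. Since $f\ge g$, such a $y$ globally minimizes $c(S(y),\cdot)+f$. The function $c(x_0,\cdot)+f$ equals $a$ on $D$, is at least $a$ on $U_1$, and is below $a$ somewhere in $U_2$. Lemma B.2 applies with any $\epsilon<\operatorname{dist}(D,\mathcal Y\setminus U_1)$. ∎

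*Proof of Theorem 3.3, $2\Rightarrow1$.* Suppose that $c$ is not single-well. If some set of minimizers is disconnected, apply Proposition 3.4(a). Otherwise some $c(x_0,\cdot)+g$ has a local minimizer $y_0$ that is not global. Take $f=g$ and a target with an atom at $y_0$. Put $S(y_0)=x_0$, and for other $y$ let $S(y)$ be a Borel selection of a maximizer in (3). Lemma B.2 applies. ∎

*Proof of Proposition 3.4(b).* Rescale so that $\tau=1$, and use the construction in (a). We may assume that $x_i\ne x_0$ for $i\ge1$. Indeed, a term of $g$ with $x_i=x_0$ contributes a constant below $a$ to $h$, so deleting it preserves (14). Some term remains, because connectedness gives $U_1\cup U_2\ne\mathcal Y$. Let $\mu$ be the resulting source, and let $\mu_k\to\mu$ weakly. We show that $\mu_k$ has a spurious local minimizer for large $k$.

**Step 1: a barrier.** Choose $\eta>0$ with $h>a+5\eta$ outside $U_1\cup U_2$ and $\inf_{U_2}h<a-5\eta$. Let $\chi$ be a multiple of $\operatorname{dist}(\cdot,U_1)$ so large that $h+\chi>a+5\eta$ outside $U_1$. Choose an open $V\ni x_0$ whose closure contains no other $x_i$, such that $|c(x,\cdot)-c(x_0,\cdot)|\le\eta$ for $x\in V$.

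On the disjoint union $\overline V\sqcup(\mathcal X\setminus V)$, define the continuous cost $\tilde c$ to be $c(x,y)+\chi(y)$ on the first piece and $c$ on the second. Lift each source by placing its restriction to $V$ on the first piece and the rest on the second. The lifts still converge, since $\mu(\partial V)=0$. Define $\tilde u_{f'}$ using $\tilde c$, and put
$$\mathcal D_\mu(f')=\int\min_{s\ge0}\,[s\,\tilde u_{f'}+c_2(s)]\,d\mu-\int\psi^*(f')\,d\nu,\qquad f'\in C(\mathcal Y).$$
This functional is strictly concave, and by (2) it bounds the $\tilde c$-objective from below. The pair constructed in (a) has $\tilde c$-objective $\mathcal D_\mu(f)$. Hence $f$ is the unique maximizer of $\mathcal D_\mu$.

**Step 2: stability.** For $\mu_k$ and $\tilde c$, a global minimizer $(T_k,\xi_k)$ exists. To see this, minimize over plans by the direct method; the first marginal is absolutely continuous because $c_2$ is superlinear. By Section B.2, its adversary $f_k$ maximizes $\mathcal D_{\mu_k}$, and $\xi_k=(c_2')^{-1}(-\tilde u_{f_k})>0$.

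The $f_k$ are equicontinuous with bounded oscillation. They are uniformly bounded because of the mass balance
$$\int(c_2')^{-1}(-\tilde u_{f_k})\,d\mu_k=\int(\psi')^{-1}(f_k)\,d\nu.$$
Indeed, if $f_k\to\pm\infty$ along a subsequence, one side tends to $0$ and the other to $\infty$. Every uniform limit point maximizes $\mathcal D_\mu$, so $f_k\to f$ uniformly.

**Step 3: removing the barrier.** Let $\|f_k-f\|_\infty\le\eta$ and $x\in V$. Evaluating on $D$ gives $\tilde u_{f_k}(x)\le a+2\eta$. So every minimizer of $\tilde c(x,\cdot)+f_k$ lies in $\{h+\chi\le a+4\eta\}$. This is a compact subset of $U_1$, where $\chi=0$. For $x\notin V$ the two costs agree. Thus $(T_k,\xi_k,f_k)$ is an $\epsilon$-equilibrium for $c$, for some $\epsilon>0$.

For $x\in V$, the function $c(x,\cdot)+f_k$ is at least $a-2\eta$ on $U_1$ and is below $a-3\eta$ somewhere in $U_2$. Since $\mu_k(V)>0$ for large $k$, condition (8) fails for $B=\mathcal Y$. The local minimizer is therefore spurious. ∎

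## C Smooth Costs

**Lemma C.1.** *Let $x_0$ be an interior point of $\mathcal X\subset\mathbb R^n$, and let $\nabla_xc$ be continuous near $\{x_0\}\times\mathcal Y$. Suppose that all cells of $x_0$ are connected.*

*(a) For every cell $D$ of $x_0$, the set $p_{x_0}(D)$ is convex.*

*(b) If $p_{x_0}$ is injective, then (4) is concave at $x=x_0$ on every segment of $p_{x_0}(\mathcal Y)$ orthogonal to $v$ along which $c$ is twice differentiable in $x$.*

*Proof.* (a) Write $p=p_{x_0}$. Take $y_0,y_1\in D$, let $I=[p(y_0),p(y_1)]$, and let $h_I$ be the support function of $I$. For $\delta>0$ and small $t>0$, the set
$$D_t=\{y:\ c(x_0,y)-c(x_0+tv,y)\le t(h_I(v)+\delta)\ \text{ for all }|v|=1\}$$
is a cell of $x_0$. The left side of the inequality equals $t\,v\cdot p(y)+o(t)$, uniformly. So for small $t$, the cell $D_t$ contains $y_0,y_1$, and $p(D_t)$ lies within $2\delta$ of $I$.

The cell $D\cap D_t$ is connected. Hence the nearest-point projection of $p(D\cap D_t)$ onto $I$ is all of $I$. Every point of $I$ is thus within $2\delta$ of the compact set $p(D)$. Let $\delta\to0$.

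(b) By (a), the function $c(x_0,\cdot)-c(x',\cdot)$ is quasi-convex in the variable $p$, for every $x'$. For $x'=x_0+tv+t^2b/2$ with $b\in\mathbb R^n$, it equals
$$t\,v\cdot p+\tfrac{t^2}{2}\big(b\cdot p-D^2_{xx}c(v,v)\big)+o(t^2).$$
On a segment orthogonal to $v$, the first term is constant. Letting $t\to0$ shows that $b\cdot p-D^2_{xx}c(v,v)$ is quasi-convex there, for every $b$. Given two points of the segment, choose $b$ so that the values at those points agree. Quasi-convexity is then the concavity inequality for (4). ∎

We also use Loeper's maximum principle (Loeper, 2009; Kim & McCann, 2010; Figalli et al., 2013). It states that under (R), $c$-convexity of $\mathcal Y$ and weak MTW, the function
$$\phi_{x'}(p)=c(x,y_x(p))-c(x',y_x(p))$$
is quasi-convex on $p_x(\mathcal Y)$ for all $x,x'\in\mathcal X$.

*Proof of Theorem 3.5.* We showed $1\Rightarrow2$ in Section 3. Lemma C.1 gives $2\Rightarrow3$ at interior points $x$. Convexity of $p_x(\mathcal Y)$ and the differential form of weak MTW extend to all $x$ by continuity.

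Assume statement 3, and fix $x$ and a potential $g$. In the variable $p$, the function $h=c(x,\cdot)+g$ equals $\max_{x'}[u_g(x')+\phi_{x'}]$. It is quasi-convex, so its set of minimizers is connected.

Suppose that $p_0$ is a local minimizer and $h(p_1)<h(p_0)$. Put $p_t=(1-t)p_0+tp_1$. Then $h(p_t)\le h(p_0)$ on $[0,1]$, with equality at some small $t_*>0$. Choose $x'$ attaining the maximum at $p_{t_*}$, and let $k(t)=u_g(x')+\phi_{x'}(p_t)$. This function has an interior maximum at $t_*$, and $k(1)<k(t_*)$. In particular $x'\ne x$, so by (R) the gradient of $\phi_{x'}$ never vanishes.

Quasi-convexity gives $D^2\phi_{x'}\ge0$ on the orthogonal complement of $\nabla\phi_{x'}$ at interior points, and by continuity on all of $p_x(\mathcal Y)$. Splitting $p_1-p_0$ along the gradient and its complement yields $k''\ge-C|k'|$ for a constant $C$. Hence $e^{-Ct}k'$ is nondecreasing on any interval where $k'<0$. Since $k'(t_*)=0$, it follows that $k'\ge0$ on $[t_*,1]$. This contradicts $k(1)<k(t_*)$, so $c$ is single-well. ∎

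## D The Balanced Problem

**Proposition D.1.** *For probability measures $\mu,\nu$ with $\operatorname{supp}\nu=\mathcal Y$, consider minimizing $\iint c(x,T)\,d\lambda\,d\mu$ subject to $T_\#(\mu\times\lambda)=\nu$.*

*(a) If $c$ is single-well, every local minimizer for the uniform distance is global.*

*(b) If $\mathcal Y$ is connected and some cell is disconnected, then for every $\nu$ some finitely supported $\mu$ has a local minimizer that is not global.*

*Proof.* (a) We localize the cyclical monotonicity argument of Gangbo & McCann (1996) and Rockafellar's construction of a potential. Let $T$ be optimal within distance $\epsilon$, with plan $\gamma$. A *chain* is a sequence $(x_i,y_i)\in\operatorname{supp}\gamma$, $0\le i\le N$, with $d(y_i,y_{i+1})<\epsilon/2$. Its *gain* is $\sum_{i<N}[c(x_i,y_i)-c(x_i,y_{i+1})]$.

A chain with $y_N=y_0$ has nonpositive gain. Otherwise, let $\gamma_i$ be $\gamma$ conditioned on a small neighborhood of $(x_i,y_i)$, with marginals $\alpha_i,\beta_i$ and $\beta_N:=\beta_0$. For small $t$, the plan $\gamma+t\sum_{i<N}(\alpha_i\otimes\beta_{i+1}-\gamma_i)$ has the same marginals and lower cost. Lemma B.1 realizes it within distance $\epsilon$ of $T$, a contradiction.

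Since $\mathcal Y$ is connected, chains join any two of its points. Fix $y_*$, and let $f(y)$ be the supremum of the gains of chains from $y_*$ to $y$. This is finite, because each such chain can be closed by a fixed return chain. Extending a chain by one link gives
$$c(x,y)+f(y)\le c(x,y')+f(y')\quad\text{for }(x,y)\in\operatorname{supp}\gamma,\ d(y,y')<\epsilon/2.$$
So $f$ is locally a potential. Lemma 3.2 and the single-well property give (11), and $\gamma$ is optimal by weak duality.

(b) Take $S,f,D$ from the proof of Proposition 3.4(a), and let $T$ realize the plan $(S,\mathrm{id})_\#\nu$. The constraint fixes $\iint f(T)\,d\lambda\,d\mu$, so $T$ is a local minimizer.

If it were global, Kantorovich duality would give a continuous $\tilde f$ with $c(S(y),y)+\tilde f(y)=u_{\tilde f}(S(y))$ for $\nu$-a.e. $y$. Then $f-\tilde f$ would take finitely many values on a dense set. By continuity and connectedness it would be constant. Almost every point of $D$ would then globally minimize $c(x_0,\cdot)+f$, which is false. ∎
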